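# A Phase Transition in Marton's Inequality for Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far below one the order $\alpha$ of Rényi divergence can be taken before Marton's transport inequality for products of $n$ measures breaks down. For fixed $\alpha<1$, it is known that no dimension-free inequality holds. We show that for $2n/(2n+1)\le\alpha<1$ the optimal constant over all product measures is nevertheless exactly $1/(2\alpha)$, the one-dimensional constant of Gilardoni's inequality. We then locate the threshold. For every $\varepsilon>0$ and all sufficiently large $n$, the constant equals $1/(2\alpha)$ if $n(1-\alpha)\le\gamma_\star-\varepsilon$ and exceeds it if $n(1-\alpha)\ge\gamma_\star+\varepsilon$. Here $\gamma_\star$ is given by an explicit formula and satisfies $1<\gamma_\star<1.038$. We also determine the optimal constant up to a factor $1+o(1)$ as $n\to\infty$, uniformly over $0<\alpha<1$.

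## I. Introduction

Let $\mu$ be a product of $n$ probability measures and let $\nu\ll\mu$. Marton's inequality provides a coupling of $\mu$ and $\nu$ whose squared coordinatewise disagreement probabilities sum to at most $D(\nu\Vert\mu)/2$ [1], [2]. It implies McDiarmid's inequality [3], and for $n=1$ it reduces to Pinsker's inequality. Gilardoni showed that Pinsker's inequality also holds for Rényi divergence of order $0<\alpha<1$, with constant $1/(2\alpha)$ [4].

Esposito, Vandenbroucque and Gastpar recently proved that these two extensions of Pinsker's inequality cannot be combined at any fixed order $\alpha<1$ [5, Theorem 1]. They recovered a transport inequality by requiring $\nu$ to be a product and the test function to be additive. Their counterexample fixes $\alpha$ and lets $n$ grow, whereas Marton's inequality is the limit $\alpha\to1$ at fixed $n$. We ask what happens in between. What is the best constant $A_{\alpha,n}$ for arbitrary $\nu$, and at which order does it begin to depend on the dimension?

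One might expect a gradual loss, since the chain rule used in Marton's proof fails at every order below one. Instead, there is no loss at all for $\alpha\ge 2n/(2n+1)$ (Theorem 1). For large $n$, the constant leaves the value $1/(2\alpha)$ at $n(1-\alpha)=\gamma_\star+o(1)$. Moreover, $A_{\alpha,n}$ is asymptotic to an explicit function of $n(1-\alpha)/\alpha$, uniformly in $\alpha$ (Theorem 2). For fixed $\alpha$, this gives $A_{\alpha,n}\sim\vartheta n(1-\alpha)/\alpha$ with $\vartheta\approx0.407$, four times the growth rate furnished by the example in [5].

Earlier transport inequalities for Rényi divergence, due to Bobkov and Ding [6] and Bobkov and Duggal [7], concern orders above one. For orders below one, differences of expectations have been bounded for functions that concentrate under both measures [5], [8]. Here nothing is known about concentration under $\nu$. Our proof combines the variational bound for Rényi divergence [9] with the sharp form of Hoeffding's lemma used by Rio [10]. This gives a Chernoff bound with a Gamma-distributed parameter, from which the Brascamp–Lieb variance inequality [11] extracts the exact constant.

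## II. Preliminaries

### A. Notation and Marton's cost

We use natural logarithms and standard Borel alphabets. Throughout, $0<\alpha<1$, $\mu=\mu_1\otimes\cdots\otimes\mu_n$, and $\nu\neq\mu$ has density $r$ with respect to $\mu$. We write
$$
D(\nu\Vert\mu)=\mathbb E_\nu[\log r],\qquad D_\alpha(\nu\Vert\mu)=\frac{1}{\alpha-1}\log\mathbb E_\mu[r^\alpha],
$$
and $d(q\Vert p)$ for the binary KL divergence. Rényi divergence is additive over products and satisfies $D_\alpha\le D$ [12].

Marton's cost is
$$
\mathcal M^2(\nu,\mu)=\inf_\pi\sum_{i=1}^n\pi(X_i\neq Y_i)^2,
$$
where $\pi$ ranges over couplings of $X^n\sim\mu$ and $Y^n\sim\nu$. Let $\nu_{i\mid y^{i-1}}$ be the conditional law of $Y_i$ given its past, and set
$$
\delta_i=\int\|\nu_{i\mid y^{i-1}}-\mu_i\|_{\rm TV}\,\mathrm d\nu,\qquad w=\Bigl(\frac1n\sum_{i=1}^n\delta_i^2\Bigr)^{1/2}.
$$
Here $\|\rho-\rho'\|_{\rm TV}=\sup_B|\rho(B)-\rho'(B)|$, so that $0<w<1$. Marton's sequential coupling, Pinsker's inequality and the chain rule give [1], [2]
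$$
\mathcal M^2(\nu,\mu)\le nw^2\le\tfrac12D(\nu\Vert\mu).\tag{1}
$$

Our object of study is
$$
A_{\alpha,n}=\sup\frac{\mathcal M^2(\nu,\mu)}{D_\alpha(\nu\Vert\mu)},
$$
where the supremum runs over all alphabets and all pairs $(\nu,\mu)$ as above. Appending constant coordinates shows that $A_{\alpha,n}$ is nondecreasing in $n$. We will use the parameters
$$
\beta=\frac{\alpha}{1-\alpha},\qquad\gamma=\frac n\beta=\frac{n(1-\alpha)}{\alpha}.
$$

### B. The tight form of Pinsker's inequality

Let $k_p(\lambda)=\log(1-p+pe^\lambda)-p\lambda$. For $\lambda>0$, this concave function of $p$ is maximised at $p_\lambda=1/\lambda-1/(e^\lambda-1)$. With $x=\lambda/2$, the maximum and its derivative are
$$
\Lambda(\lambda)=x\coth x-1+\log\frac{\sinh x}{x},\qquad
\Lambda'(\lambda)=\coth x-\frac{x}{2\sinh^2x}-\frac1{2x}.\tag{2}
$$
We set $\Lambda(0)=0$. The function $\Lambda$ is convex and analytic, and $\Lambda'$ increases strictly from $0$ to $1$. Its conjugate
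$$
L(u)=\sup_{\lambda\ge0}\{\lambda u-\Lambda(\lambda)\},\qquad0\le u<1,
$$
therefore has derivative $L'=(\Lambda')^{-1}$. This is Vajda's tight lower bound [13], [14]:
$$
L(u)=\min_{0<p<1-u}d(p+u\Vert p).\tag{3}
$$
Indeed, $d(p+u\Vert p)$ is the conjugate of $k_p\le\Lambda$. Equality holds for $u=\Lambda'(\lambda)$ and $p=p_\lambda$, since $k_{p_\lambda}$ is tangent to $\Lambda$ at $\lambda$.

The first assertion below also follows from the analysis of $\Lambda$ in [10]. The second will let us replace $\Lambda$ by an algebraic function.

**Lemma 1.** *The ratio $4\Lambda'(\lambda)/\lambda$ decreases from $1$ on $(0,\infty)$, and*
$$
\frac{4\Lambda'(\lambda)}{\lambda}\le z(\lambda):=\Bigl(1+\frac{\lambda^2}{18}\Bigr)^{-1/2}.
$$

*Proof.* Let $b_k=\lambda^{2k}/(2k)!$ and $S=\sum_{k\ge1}b_k=\cosh\lambda-1$. By (2), $\lambda S\Lambda'(\lambda)=\lambda\sinh\lambda-\lambda^2/2-S$. Expanding in powers of $\lambda$ gives
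$$
y:=\frac{4\Lambda'(\lambda)}{\lambda}=\frac1S\sum_{k\ge1}\frac{2b_k}{k+1}.
$$
The distribution $(b_k/S)_k$ increases with $\lambda$ in likelihood ratio order, which proves the first claim. Next,
$$
(1-y)S=\lambda^2\sum_{k\ge1}\frac{k\,b_k}{(k+2)(2k+1)(2k+2)},\qquad(1+y)S=\sum_{k\ge1}\frac{k+3}{k+1}\,b_k.
$$
The coefficients of $b_k$ in the two sums have product at least $\frac1{18}\bigl(\frac2{k+1}\bigr)^2$, because
$$
9k(k+3)-4(k+2)(2k+1)=(k-1)(k+8)\ge0.
$$
Cauchy–Schwarz now gives $1-y^2\ge\lambda^2y^2/18$, that is, $y\le z$. ∎

In particular, $s\mapsto\Lambda(\sqrt s)$ is concave and $0\le\Lambda''\le1/4$. Moreover, $L'(u)>4u$ and $L(u)>2u^2$ for $u>0$, while $L(u)\sim2u^2$ as $u\to0$.

## III. An Obstruction from Tilted Mixtures

The counterexample in [5] mixes the reference measure with a point mass. We modify it in two ways: the point mass is placed on a rare third symbol, and the remaining component is tilted away from the reference measure.

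**Proposition 1.** *Let $0<p<q<1$ and $0\le s<1$, or let $p=q=0$ and $0<s<1$. Then*
$$
A_{\alpha,n}\ge\frac{\Bigl(s+(1-s)(q-p)-\sqrt{p(1-p)/(4n)}\Bigr)_+^2}{d(q\Vert p)-\gamma^{-1}\log(1-s)}.\tag{4}
$$

*Proof.* On $\{0,1,2\}^n$, take $0<\eta<1$ and
$$
\mu=\bigl((1-\eta)\operatorname{Ber}(p)+\eta\,\delta_{\{2\}}\bigr)^{\otimes n},\qquad\nu=(1-s)\operatorname{Ber}(q)^{\otimes n}+s\,\delta_{\{(2,\dots,2)\}}.
$$
Keeping only the points of $\{0,1\}^n$ in $\mathbb E_\mu[r^\alpha]$ gives
$$
D_\alpha(\nu\Vert\mu)\le nd(q\Vert p)-\beta\log(1-s)-n\log(1-\eta).
$$

Fix a coupling. Let $N_j$ count the occurrences of the symbol $j$, and let $\Delta$ be the Hamming distance between $X^n$ and $Y^n$. If $Y^n=(2,\dots,2)$, then $\Delta=n-N_2(X^n)$. Otherwise, $\Delta\ge N_1(Y^n)-np-(N_1(X^n)-np)_+$. Hence
$$
\mathbb E[\Delta]\ge sn-\eta n+(1-s)n(q-p)-\mathbb E\bigl[(N_1(X^n)-np)_+\bigr].
$$
The count $N_1(X^n)$ is stochastically dominated by a $\operatorname{Bin}(n,p)$ variable, so the last expectation is at most $\frac12\sqrt{np(1-p)}$. Since $\sum_i\pi(X_i\neq Y_i)^2\ge\mathbb E[\Delta]^2/n$, letting $\eta\to0$ proves (4). ∎

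Define
$$
\vartheta=\max_{0<s<1}\frac{s^2}{-\log(1-s)}\approx0.407,
$$
and note that the choice $s=1/2$ shows $\vartheta>1/3$. A triangle inequality already determines the order of magnitude of $A_{\alpha,n}$.

**Proposition 2.** *For every $n\ge1$ and $0<\alpha<1$,*
$$
\max\Bigl\{\frac1{2\alpha},\,\vartheta\gamma\Bigr\}\le A_{\alpha,n}\le\frac{1+\gamma}2.
$$

*Proof.* For $\mu=\operatorname{Ber}(1/2)^{\otimes n}$ and $\nu=\operatorname{Ber}(1/2+\varepsilon)^{\otimes n}$, one has $\mathcal M^2=n\varepsilon^2$ and $D_\alpha\sim2\alpha n\varepsilon^2$ as $\varepsilon\to0$. This gives the first lower bound. The second is (4) with $p=q=0$.

For the upper bound, let $\mathrm d\rho/\mathrm d\mu$ be proportional to $r^\alpha$. Substitution gives the known identity $D_\alpha(\nu\Vert\mu)=D(\rho\Vert\mu)+\beta D(\rho\Vert\nu)$ [12]. Glue Marton's coupling of $\mu$ and $\rho$ to a maximal coupling of $\rho$ and $\nu$. By (1), Pinsker's inequality and Cauchy–Schwarz,
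$$
\mathcal M(\nu,\mu)\le\sqrt{\tfrac12D(\rho\Vert\mu)}+\sqrt{\tfrac n2D(\rho\Vert\nu)}\le\sqrt{\tfrac{1+\gamma}2D_\alpha(\nu\Vert\mu)}.\qquad∎
$$

The upper bound equals $1/(2\alpha)$ when $n=1$ and is strictly larger for $n\ge2$, so it cannot detect a threshold. We will show that the mixtures of Proposition 1 are asymptotically extremal. Writing $u=q-p$ and $1-v=(1-s)(1-u)$ in (4) leads to the definitions
$$
\Phi_\gamma(v)=\min_{0\le u\le v}\Bigl\{L(u)+\frac1\gamma\log\frac{1-u}{1-v}\Bigr\},\qquad a(\gamma)=\sup_{0<v<1}\frac{v^2}{\Phi_\gamma(v)},\tag{5}
$$
and
$$
\frac1{\gamma_\star}=\sup_{0\le u<v<1}\frac{2v^2-L(u)}{\log\bigl((1-u)/(1-v)\bigr)}.\tag{6}
$$
Note that $\Phi_\gamma\le L$, that $\Phi_\gamma$ is nonincreasing in $\gamma$, and that $\gamma\Phi_\gamma$ is nondecreasing in $\gamma$.

**Lemma 2.**

(i) *For $\gamma\ge1$, the function $e^{-\gamma\Phi_\gamma}$ is concave on $[0,1)$, and*
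$$
\Phi_\gamma'(v)=\min\Bigl\{L'(v),\frac1{\gamma(1-v)}\Bigr\}.
$$

(ii) *The function $a$ is continuous and nondecreasing, and $\max\{\frac12,\vartheta\gamma\}\le a(\gamma)\le\frac12+\vartheta\gamma$. Moreover, $a(\gamma)=\frac12$ if and only if $\gamma\le\gamma_\star$.*

(iii) *One has $1<\gamma_\star<1.038$.*

(iv) *If $1\le\gamma<\gamma_\star$ and $0<w_0<1$, then $\inf_{w_0\le v<1}\{\Phi_\gamma(v)-2v^2\}>0$.*

*Proof.* (i) Let $g(u)=(1-u)L'(u)$. For $u=\Lambda'(2x)$, equation (2) gives
$$
1-g(u)=\frac{x^2}{\sinh^2x}\Bigl(\frac{1-e^{-2x}}x-1\Bigr).
$$
Both factors decrease strictly from $1$. The first stays positive and the second changes sign once. Thus $g$ increases from $0$ to $1$ and afterwards remains above $1$. For $\gamma\ge1$, there is consequently a unique $u_\gamma\in(0,1)$ with $\gamma g(u_\gamma)=1$, and $h=\min\{\gamma g,1\}$ is nondecreasing.

The expression minimised in (5) has derivative $(g(u)-1/\gamma)/(1-u)$, so its minimiser is $\min\{v,u_\gamma\}$. Hence $\gamma\Phi_\gamma'(v)=h(v)/(1-v)$, as claimed, and $\Phi_\gamma(v)\to\infty$ as $v\to1$. Since $h\le1$, the function $G(v)=e^{-\gamma\Phi_\gamma(v)}/(1-v)$ is nondecreasing. Therefore $(e^{-\gamma\Phi_\gamma})'=-hG$ is nonincreasing.

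(ii) The lower bounds follow by taking $u=v\to0$ and $u=0$ in (5). For the upper bound, put $s=(v-u)/(1-u)$ and apply Cauchy–Schwarz to
$$
v\le u+s\le\sqrt{L(u)/2}+\sqrt{-\vartheta\log(1-s)}.
$$
Continuity holds because $a(\gamma)$ is nondecreasing and $a(\gamma)/\gamma$ is nonincreasing. The last assertion is a rearrangement of (6).

(iii) By (i), $\Phi_1'(v)>4v$ for $v\notin\{0,1/2\}$, and $\Phi_1$ diverges at $1$. Hence $\Phi_1(v)\ge2\gamma v^2$ on $[u_2,1)$ for some $\gamma\in(1,2)$. On that interval, $\Phi_\gamma\ge\Phi_1/\gamma\ge2v^2$. On $[0,u_2]$, we have $\Phi_\gamma\ge\Phi_2=L\ge2v^2$. Thus $\gamma_\star\ge\gamma>1$.

For the upper bound, take $u=0.35$ and $v=0.6$ in (6). Then use $L(0.35)\le d(0.73\Vert0.38)<0.2522$ and $\log(13/8)<0.48551$.

(iv) Let $u$ attain the minimum in (5). If $u=v$, then $\Phi_\gamma(v)=L(v)>2v^2$. If $u<v$, then $\Phi_\gamma(v)>\Phi_{\gamma_\star}(v)\ge2v^2$. The claim follows because $\Phi_\gamma$ is continuous and diverges at $1$. ∎

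## IV. Transport Inequalities for Arbitrary Measures

We now bound $D_\alpha(\nu\Vert\mu)$ from below in terms of $w$. By (1), such bounds control Marton's cost.

### A. A randomised Chernoff bound

For $t>1$, define
$$
Z(t)=\frac{n^\beta}{\Gamma(\beta)}\int_0^\infty\lambda^{\beta-1}e^{-n(t\lambda-\Lambda(\lambda))}\,\mathrm d\lambda.\tag{7}
$$
The next lemma takes the place of the chain rule.

**Lemma 3.** *For every $t>1$,*
$$
e^{-D_\alpha(\nu\Vert\mu)}\le(t-w)^\beta Z(t).\tag{8}
$$

*Proof.* Let $B_i(y^{i-1})=\{\mathrm d\nu_{i\mid y^{i-1}}/\mathrm d\mu_i>1\}$, taken to be empty when the marginal density of $y^{i-1}$ vanishes. Define
$$
F(y^n)=\sum_{i=1}^n\frac{\delta_i}w\Bigl[\mathbf 1\{y_i\in B_i(y^{i-1})\}-\mu_i\bigl(B_i(y^{i-1})\bigr)\Bigr].
$$
Then $\mathbb E_\nu[F]=\sum_i\delta_i^2/w=nw$ and $F\le\sum_i\delta_i/w\le n$. Under $\mu$, each bracket is a centred Bernoulli variable conditionally on the past. Successive conditioning and the concavity of $s\mapsto\Lambda(\sqrt s)$ give, for $\lambda>0$,
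$$
\log\mathbb E_\mu[e^{\lambda F}]\le\sum_{i=1}^n\Lambda(\lambda\delta_i/w)\le n\Lambda(\lambda).\tag{9}
$$

Set $G=t-F/n>0$. By Hölder's inequality,
$$
\mathbb E_\mu[r^\alpha]=\mathbb E_\mu[(rG)^\alpha G^{-\alpha}]\le\mathbb E_\nu[G]^\alpha\,\mathbb E_\mu[G^{-\beta}]^{1-\alpha}.
$$
Thus $e^{-D_\alpha(\nu\Vert\mu)}\le(t-w)^\beta\,\mathbb E_\mu[G^{-\beta}]$, which is the variational bound of [9] for a logarithmic test function. Finally, insert
$$
G^{-\beta}=\frac{n^\beta}{\Gamma(\beta)}\int_0^\infty\lambda^{\beta-1}e^{-\lambda(nt-F)}\,\mathrm d\lambda
$$
and apply (9). ∎

A first consequence recovers the function $\Phi$, up to a logarithmic term.

**Proposition 3.** *If $1<\beta\le n+1$ and $\gamma'=n/(\beta-1)$, then*
$$
D_\alpha(\nu\Vert\mu)\ge n\Phi_{\gamma'}(w)-\tfrac12\log(2\beta).
$$

*Proof.* Since $\gamma'\ge1$, Lemma 2(i) applies to $\Phi=\Phi_{\gamma'}$. Put $\sigma=\Phi'(w)$ and $t=w+\beta/(n\sigma)$. The bound $0<\sigma\le(\beta-1)/(n(1-w))$ shows that $t>1$. Substituting $\lambda=\sigma\xi$ in (8) gives
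$$
e^{-D_\alpha(\nu\Vert\mu)}\le\frac{\beta^\beta}{\Gamma(\beta)}\int_0^\infty\xi^{\beta-1}e^{-\beta\xi}\,e^{n[\Lambda(\sigma\xi)-w\sigma\xi]}\,\mathrm d\xi.\tag{10}
$$

Fix $\xi$, and let $u=\Lambda'(\sigma\xi)$ and $y=1-\gamma'\sigma(u-w)$. The concave function $e^{-\gamma'\Phi}$ lies below its tangent at $w$, so
$$
e^{-\gamma'L(u)}\le e^{-\gamma'\Phi(u)}\le y\,e^{-\gamma'\Phi(w)}.
$$
In particular, $y>0$. Using $\log(\xi y)\le\xi y-1$, we obtain
$$
\begin{aligned}
\Lambda(\sigma\xi)-w\sigma\xi&=\sigma\xi(u-w)-L(u)\\
&\le\frac{\xi(1-y)+\log y}{\gamma'}-\Phi(w)\le\frac{\xi-1-\log\xi}{\gamma'}-\Phi(w).
\end{aligned}
$$
As $n/\gamma'=\beta-1$, the integrand in (10) is at most $e^{1-\beta-\xi-n\Phi(w)}$. Stirling's bound gives $\beta^\beta e^{1-\beta}/\Gamma(\beta)\le e\sqrt{\beta/(2\pi)}\le\sqrt{2\beta}$, which completes the proof. ∎

### B. Gilardoni's constant in $n$ dimensions

An exact constant allows no additive loss, so we examine (7) more closely. Let $\Psi$ denote either $\Lambda$ or the function
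$$
\overline\Lambda(\lambda)=\frac92\Bigl(\sqrt{1+\lambda^2/18}-1\Bigr),\qquad\text{for which}\quad\overline\Lambda{}'=\frac{\lambda z}4,\quad\overline\Lambda{}''=\frac{z^3}4.
$$
Let $t_0=\lim_{\lambda\to\infty}\Psi'(\lambda)$, which equals $1$ or $\sqrt{9/8}$, respectively. Lemma 1 gives $\Lambda\le\overline\Lambda$. Hence (8) remains valid for $t>t_0$ when $Z$ is defined using $\Psi$.

For $t>t_0$, write $\langle\cdot\rangle$ for expectation under the probability density on $(0,\infty)$ proportional to $e^{-V}$, and define $m$ accordingly:
$$
V(\lambda)=n\bigl(t\lambda-\Psi(\lambda)\bigr)-\beta\log\lambda,\qquad m(t)=\langle\Psi'\rangle.
$$
Since $0\le\Psi'\le t_0$, this law lies in likelihood ratio order between the Gamma laws of shape $\beta+1$ and rates $nt$ and $n(t-t_0)$. Consequently,
$$
\frac{\beta+1}{nt}\le\langle\lambda\rangle\le\frac{\beta+1}{n(t-t_0)},\qquad\langle\lambda^2\rangle\le\frac{(\beta+1)(\beta+2)}{n^2(t-t_0)^2}.\tag{11}
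$$
Also $m\le\langle\lambda\rangle/4$ and $t^{-\beta}\le Z(t)\le(t-t_0)^{-\beta}$. Thus $m(t)\to0$ and $t^\beta Z(t)\to1$ as $t\to\infty$.

The density vanishes at both endpoints, so integration by parts gives $\langle\phi V'\rangle=\langle\phi'\rangle$ for $\phi=1$ and $\phi=\Psi'$. The first choice yields $n(t-m)=\beta\langle1/\lambda\rangle$, and hence
$$
(\log Z)'(t)=-\frac n{\langle1/\lambda\rangle}=-\frac\beta{t-m}.\tag{12}
$$
The second yields
$$
nm(t-m)=n\operatorname{Var}(\Psi')+\bigl\langle\Psi''+\beta\Psi'/\lambda\bigr\rangle.\tag{13}
$$
These identities reduce the transport inequality to a variance estimate.

**Lemma 4.** *Let $T>t_0$, and suppose that the quantity (13) is at most $(\beta+1)/4$ for every $t\ge T$. Then $D_\alpha(\nu\Vert\mu)\ge2\alpha nw^2$ whenever $w\le m(T)$.*

*Proof.* Let $H(t)=-\beta\log(t-m(t))-\log Z(t)$. By (12),
$$
\bigl(H-2\alpha nm^2\bigr)'=m'\Bigl(\frac\beta{t-m}-4\alpha nm\Bigr).
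$$
Since $\alpha=\beta/(\beta+1)$, the hypothesis says that the last factor is nonnegative. Moreover, $m'=-n\operatorname{Cov}(\lambda,\Psi')\le0$. Thus $H-2\alpha nm^2$ is nonincreasing on $[T,\infty)$. It tends to zero at infinity and is therefore nonnegative.

Choose $t\ge T$ with $m(t)=w$. Then (8) gives $D_\alpha(\nu\Vert\mu)\ge H(t)\ge2\alpha nw^2$. ∎

**Theorem 1.** *Let $n\ge1$ and $2n/(2n+1)\le\alpha<1$. For every product measure $\mu$ on $n$ coordinates and every $\nu\ll\mu$,*
$$
\mathcal M^2(\nu,\mu)\le\sum_{i=1}^n\delta_i^2\le\frac1{2\alpha}D_\alpha(\nu\Vert\mu).\tag{14}
$$
*The constant is optimal, so that $A_{\alpha,n}=1/(2\alpha)$.*

*Proof.* Optimality follows from Proposition 2. So does the case $n=1$, where $\delta_1=\mathcal M$. Let $n\ge2$, so that $\gamma\le1/2$ and $\beta\ge4$, and take $\Psi=\overline\Lambda$. Then
$$
\lambda^2\Psi''=\tfrac92z(1-z^2)\le\sqrt3,\qquad V''=\frac\beta{\lambda^2}\bigl(1-\gamma\lambda^2\Psi''\bigr)>0.
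$$

The Brascamp–Lieb inequality [11] states that $\operatorname{Var}(\phi)\le\langle\phi'^2/V''\rangle$ under a density proportional to $e^{-V}$ on an interval, provided $V''>0$. Applying it to $\phi=\Psi'$ gives
$$
n\operatorname{Var}(\Psi')+\langle\Psi''\rangle\le\Bigl\langle\frac{\Psi''}{1-\gamma\lambda^2\Psi''}\Bigr\rangle\le\Bigl\langle\frac{z^3}{4-9z+9z^3}\Bigr\rangle\le\Bigl\langle\frac{5-4z}4\Bigr\rangle.
$$
The last step follows, for $0\le z\le1$, from the identity
$$
(5-4z)(4-9z+9z^3)-4z^3=(1-z)\Bigl[\frac{8+3z}9+\Bigl(z-\frac23\Bigr)^2(36z+43)\Bigr].
$$
Adding $\langle\beta\Psi'/\lambda\rangle=\beta\langle z\rangle/4$ shows that, for every $t>t_0$,
$$
nm(t-m)\le\frac{5+(\beta-4)\langle z\rangle}4\le\frac{\beta+1}4.
$$

It remains to check that Lemma 4 covers every $w<1$. Since $\Psi(\lambda)\ge t_0\lambda-9/2$, the integral of $e^{-V}$ diverges as $t\downarrow t_0$, while its part over any bounded interval stays bounded. The mass therefore escapes to infinity, and $m(t)\to t_0>1$. We may thus choose $T$ with $m(T)>1$. ∎

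**Corollary 1.** *Let $2n/(2n+1)\le\alpha<1$. Let $f$ satisfy $|f(x^n)-f(y^n)|\le\sum_ic_i\mathbf 1\{x_i\neq y_i\}$, and set $C=\sum_ic_i^2$. For every $\nu\ll\mu$,*
$$
\bigl|\mathbb E_\nu[f]-\mathbb E_\mu[f]\bigr|\le\sqrt{\frac C{2\alpha}D_\alpha(\nu\Vert\mu)}.
$$
*If $\lambda>0$ and $\mathrm d\nu_\lambda/\mathrm d\mu$ is proportional to $e^{\lambda f}$, then*
$$
\log\mathbb E_\mu\bigl[e^{\lambda(f-\mathbb E_\mu[f])}\bigr]\le\frac{C\lambda^2}{8\alpha}-\bigl[D(\nu_\lambda\Vert\mu)-D_\alpha(\nu_\lambda\Vert\mu)\bigr].
$$

*Proof.* The first bound follows from (14) and Cauchy–Schwarz. It implies
$$
\lambda\bigl(\mathbb E_{\nu_\lambda}[f]-\mathbb E_\mu[f]\bigr)\le\frac{C\lambda^2}{8\alpha}+D_\alpha(\nu_\lambda\Vert\mu).
$$
Subtracting $D(\nu_\lambda\Vert\mu)$ gives the second. ∎

In this range of orders, Corollary 1 extends [5, Proposition 1 and Theorem 2] to nonadditive $f$ and nonproduct $\nu$. The distribution-dependent constant used there is replaced by its distribution-free bound $C/(4\alpha)$.

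**Remark 1.** The proof of Lemma 3 is unchanged if each $\mu_i$ is replaced by a conditional law $\mu_{i\mid y^{i-1}}$. With this change in the definition of $\delta_i$, the second inequality in (14) holds for any two laws $\nu\ll\mu$ on $n$ coordinates.

## V. The Phase Transition

Theorem 1 covers $\gamma\le1/2$. For larger $\gamma$, the potential $V$ need not be convex. Proposition 3 handles values of $w$ bounded away from zero, so we need the variance estimate only for small $w$.

**Lemma 5.** *For every $\gamma_1\ge1$, there exist $\beta_0$ and $w_0>0$ such that $D_\alpha(\nu\Vert\mu)\ge2\alpha nw^2$ whenever $\beta\ge\beta_0$, $1\le\gamma\le\gamma_1$ and $w\le w_0$.*

*Proof.* Take $\Psi=\Lambda$. Choose $T\ge2$ and $\beta_0\ge2$ so that, for $t\ge T$ and $\beta\ge\beta_0$,
$$
\frac{\beta+2}{\beta+1}\cdot\frac{t^2}{(t-1)^2}-1\le\frac1{75\gamma_1}.
$$
Let $\ell=(\beta+1)/(nt)$, which is at most $1$. By (11), $\langle\lambda\rangle\ge\ell$ and $\operatorname{Var}(\lambda)\le\ell^2/(75\gamma_1)$. Chebyshev's inequality shows that $\lambda\ge\ell/2$ with probability at least $1/2$. Since $1-z(\ell/2)\ge\ell^2/150$, it follows that $\langle z\rangle\le1-\ell^2/300$.

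We now use $0\le\Lambda''\le1/4$ and $\Lambda'/\lambda\le z/4$ in (13):
$$
nm(t-m)\le\frac{n\ell^2}{1200\gamma_1}+\frac14+\frac\beta4\Bigl(1-\frac{\ell^2}{300}\Bigr)\le\frac{\beta+1}4.
$$
Thus Lemma 4 applies. At $t=T$ we have $\ell\ge1/(\gamma_1T)$, so $m(T)\ge w_0:=\frac12\Lambda'\bigl(1/(2\gamma_1T)\bigr)$. ∎

**Theorem 2.** *Let $a$ and $\gamma_\star$ be defined by (5) and (6). Then*
$$
\lim_{n\to\infty}\ \sup_{0<\alpha<1}\ \Bigl|\frac{A_{\alpha,n}}{a\bigl(n(1-\alpha)/\alpha\bigr)}-1\Bigr|=0.\tag{15}
$$
*Moreover, for every $\varepsilon>0$ there exists $n_0$ such that, for $n\ge n_0$ and $0<\alpha<1$,*
$$
A_{\alpha,n}=\frac1{2\alpha}\quad\text{if }n(1-\alpha)\le\gamma_\star-\varepsilon,\tag{16}
$$
$$
A_{\alpha,n}>\frac1{2\alpha}\quad\text{if }n(1-\alpha)\ge\gamma_\star+\varepsilon.\tag{17}
$$

*Proof.* We begin with (16). Using Lemma 2(iii), choose
$$
\max\{1,\gamma_\star-\varepsilon\}<\gamma_1<\gamma_2<\gamma_\star.
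$$
For large $n$, the hypothesis of (16) implies $n\le\gamma_1\beta$. Since $A_{\alpha,n}$ is nondecreasing in $n$, we may keep $\alpha$ fixed and increase $n$ to $\lfloor\gamma_1\beta\rfloor$. If $n_0$ is large enough, then $\beta\ge\beta_0$, $1\le\gamma\le\gamma_1$ and $\gamma'\le\gamma_2$.

For $w\le w_0$, Lemma 5 gives $D_\alpha\ge2\alpha nw^2$. For $w\ge w_0$, Proposition 3 and Lemma 2(iv) give
$$
D_\alpha(\nu\Vert\mu)\ge n\Phi_{\gamma_2}(w)-\tfrac12\log(2n)\ge2nw^2
$$
once $n_0$ is large. Together with (1) and Proposition 2, this proves (16).

To prove (15), it suffices to consider sequences $(n,\alpha)$ along which $n\to\infty$ and $\gamma$ converges to some $\gamma_\infty\in[0,\infty]$.

*Case $\gamma_\infty<\gamma_\star$.* Eventually $a(\gamma)=1/2$, and (16) gives $A_{\alpha,n}=1/(2\alpha)\to1/2$.

*Case $\gamma_\star\le\gamma_\infty<\infty$.* Fix $0\le u\le v<1$ with $v>0$. Apply Proposition 1 with $s=(v-u)/(1-u)$ and with $(p,q)=(p,p+u)$ attaining (3), taking $p=q=0$ if $u=0$. Letting $n\to\infty$ and then optimising over $u$ and $v$ gives $\liminf A_{\alpha,n}\ge a(\gamma_\infty)$.

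For the converse, eventually $1\le\gamma\le\gamma_\infty+1$, and $\beta\to\infty$. Lemma 5 and Proposition 3 therefore give, for every pair $(\nu,\mu)$,
$$
\frac{D_\alpha(\nu\Vert\mu)}{nw^2}\ge\min\Bigl\{2\alpha,\ \frac1{a(\gamma')}-\frac{\log(2n)}{2nw_0^2}\Bigr\}.
$$
By Lemma 2(ii), the right-hand side tends to $1/a(\gamma_\infty)$.

*Case $\gamma_\infty=\infty$.* Here $a(\gamma)\sim\vartheta\gamma$ and $A_{\alpha,n}\ge\vartheta\gamma$, so only an upper bound is needed. Take $\Psi=\Lambda$ and set $\tau=(\beta+1)/n$, which tends to zero. By (11), $m\le\tau/(4(t-1))$. Since also $m\le1$, equation (12) gives
$$
-\frac{\mathrm d}{\mathrm dt}\log\bigl(t^\beta Z(t)\bigr)=\frac{\beta m}{t(t-m)}\le\frac{\beta\tau}{4(t-1)^3}.
$$
Integrating from $t$ to infinity and applying (8), we obtain, for every $t>1$,
$$
\frac{D_\alpha(\nu\Vert\mu)}\beta\ge-\log\Bigl(1-\frac wt\Bigr)-\frac\tau{8(t-1)^2}.
$$
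Fix $t_1>1$. If $w\le1/6$, take $t=1/(3w)$, so that $t-1\ge1/(6w)$. If $w>1/6$, take $t=t_1$ and use $-\log(1-s)\ge s^2/\vartheta$. In either case,
$$
\frac{D_\alpha(\nu\Vert\mu)}{\beta w^2}\ge\min\Bigl\{3-\frac{9\tau}2,\ \frac1{\vartheta t_1^2}-\frac{9\tau}{2(t_1-1)^2}\Bigr\}.
$$
Since $1/\vartheta<3$, this implies $\limsup A_{\alpha,n}/\gamma\le\vartheta t_1^2$. Letting $t_1\downarrow1$ completes the proof of (15).

Finally, we prove (17). If $n(1-\alpha)\ge2$, then Proposition 2 gives $A_{\alpha,n}\ge2\vartheta/\alpha>1/(2\alpha)$. Otherwise $\alpha>1-2/n$, and (15) gives, uniformly over the remaining orders,
$$
2\alpha A_{\alpha,n}\ge(1-o(1))\,2a(\gamma_\star+\varepsilon).
$$
By Lemma 2(ii), the right-hand side exceeds $1$ for large $n$. ∎

**Remark 2.** Theorem 2 is asymptotic, and we have not estimated $n_0$. For a given $n\ge2$, the exact set of orders with $A_{\alpha,n}=1/(2\alpha)$ remains undetermined. By Theorem 1 and Proposition 2, it contains $[1-\frac1{2n+1},1)$ and is contained in $[1-\frac1{2\vartheta n},1)$, where $1/(2\vartheta)\approx1.228$.

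**Example 1.** For all sufficiently large $n$, the inequality $\mathcal M^2\le D_\alpha/(2\alpha)$ holds for every pair $(\nu,\mu)$ at $\alpha=1-1/n$, but fails for some pair at $\alpha=1-1.04/n$. A violating pair is the mixture of Proposition 1 with $p=0.38$, $q=0.73$, $s=5/13$ and $\eta$ small. Both the tilt and the point mass are needed here. Without the point mass, $\nu$ is a product and satisfies the inequality. Without the tilt, the bound (4) is at most $\vartheta\gamma$, which is about $0.424$ at this order.
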